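# A short proof of the oracle property in variable selection for linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Luo, Xu and Zhu (2017) select the fixed and random effects of a linear mixed model by two SCAD-penalized least squares fits. We derive the oracle property of both fits from one identity, which shows that near the true parameter the objective increases along every ray from the oracle estimate. No preliminary consistency theorem, expansion of the penalty or optimality criterion is needed. We assume fixed dimensions, the design conditions of that paper with nondegenerate limits, and tuning parameters with $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The fixed effects need second moments. The random effects need fourth moments and weights computed from a root-$n$ consistent estimate, and for them we also correct the published statement.

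**Keywords** Linear mixed-effects models · Oracle property · Orthogonality · SCAD

## 1 Introduction

Consider $n$ groups of observations from the model

$$y_i=x_i\beta+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The matrices $x_i$ and $z_i$ are nonrandom, of sizes $l_i\times p$ and $l_i\times q$, and $z_i$ has full column rank. The $b_i$ are i.i.d. with mean zero and covariance matrix $D$. The errors $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the $b_i$. The dimensions $p,q$, the vector $\beta$ and the two distributions do not depend on $n$. The task is to find the zero entries of $\beta$ and $D$ and to estimate the others.

Bondell et al. (2010) and Ibrahim et al. (2011) approached this task by penalized likelihood, and Ahn et al. (2012) by a moment-based loss. Wu et al. (2017) removed the random effects by an orthogonal projection. They then applied the SCAD penalty twice, first to the projected data and next to products of residuals. Their main result, in their Theorems 2 and 4, is that both stages have the oracle property. The proof for the first stage follows Fan and Li (2001). A comparison on a sphere gives a consistent local minimizer, one Taylor expansion gives its sparsity, and another gives its limit law. For the second stage, consistency is sketched and the proof of the oracle property is omitted.

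A shorter known route starts from the oracle estimate and checks that it is a local minimizer; see Kim et al. (2008), Kwon and Kim (2012) and, in fixed dimension, Shin and Park (2026). The usual criterion has three parts: stationarity in the active coordinates, a gradient bound in the others, and a curvature inequality (Fan and Lv 2011, Theorem 1). It certifies one point, so other root-$n$ consistent local minimizers require a further argument. Loh and Wainwright (2017) obtained uniqueness when the curvature of the loss dominates the concavity of the penalty, which is not assumed here. Closest to our argument is the work of Fan et al. (2014), who showed that the oracle estimate minimizes the convex surrogate used in the local linear approximation algorithm.

We use the fact that, on the cube of half-width $\lambda$ about the true parameter, this surrogate is the SCAD objective itself, up to a constant. Measured from the oracle estimate, the objective is then a sum of two nonnegative homogeneous functions. This has the following consequences.

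- Existence, uniqueness in the cube, sparsity and a linear formula for the estimate are obtained together (Lemma 1). The oracle property for the fixed effects follows from this lemma and the Lindeberg–Feller theorem.
- The same lemma applies to the random effects, under fourth moments and with root-$n$ consistent weights. It remains only to find the limit of the unpenalized loss. We do this by reducing each group to at most $q^2+1$ coordinates, so the $l_i$ need not be bounded.

Section 2 states the results and Sect. 3 examines the conditions on the tuning parameters. Section 4 compares our statements and proof with the earlier ones. The conditions and all proofs are in the Appendix.

## 2 Methodology development

The procedure in this section is due to Wu et al. (2017). We write $\tau$ for transposition and $\|\cdot\|$ for the Euclidean or Frobenius norm. The subscripts $(1)$ and $(2)$ select the coordinates at which the true parameter is nonzero and zero, respectively. An estimate is called a local minimizer if it is one with probability tending to 1.

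For a fixed $a>2$, the SCAD penalty is defined by $p_\lambda(0)=0$ and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. In particular,

$$p_\lambda(t)=\lambda t\ \text{ on }[0,\lambda],\qquad p_\lambda(t)=(a+1)\lambda^2/2\ \text{ on }[a\lambda,\infty). \tag{2}$$

### 2.1 Selection of fixed effects

Let the columns of $Q_i$ be an orthonormal basis of the column space of $z_i$. Put $P_i=I-Q_iQ_i^\tau$ and $P=\operatorname{diag}(P_1,\dots,P_n)$, and stack the $y_i,x_i,\varepsilon_i$ into $Y,X,\varepsilon$. Since $P_iz_i=0$, we have $P(Y-X\beta)=P\varepsilon$. With $N_1=\sum_i(l_i-q)$, the first objective is

$$S_1(v)=\tfrac12(Y-Xv)^\tau P(Y-Xv)+N_1\sum_{j=1}^p p_{\lambda_1}(|v_j|). \tag{3}$$

Let $X_1$ and $x_{i1}$ consist of the $s$ columns of $X$ and $x_i$ with nonzero coefficients. The oracle estimate $\beta^o$ is given by $\beta^o_{(1)}=(X_1^\tau PX_1)^{-1}X_1^\tau PY$ and $\beta^o_{(2)}=0$.

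Let $\delta_1$ be the smallest nonzero $|\beta_j|$, and put $a_n=\max_{\beta_j\ne0}p'_{\lambda_1}(|\beta_j|)=p'_{\lambda_1}(\delta_1)$. If $\beta=0$, take $\delta_1=\infty$ and $a_n=0$. Our numbering of the theorems agrees with that of Wu et al. (2017), but Theorems 1 and 3 are not used to prove Theorems 2 and 4.

**Theorem 1** *Suppose that (C1)–(C3) hold and $\liminf_n|a\lambda_1-\delta_1|>0$. Then $S_1$ has a local minimizer $\hat\beta$ with $\|\hat\beta-\beta\|=O_p(n^{-1/2}+a_n)$. If $\lambda_1\to0$, every global minimizer is root-$n$ consistent.*

**Theorem 2** *Suppose that (C1)–(C3) hold, $\lambda_1\to0$ and $\sqrt n\lambda_1\to\infty$. Then $S_1$ has a root-$n$ consistent local minimizer, and every such minimizer $\hat\beta$ satisfies:*

*(a) Sparsity: with probability tending to 1, $\hat\beta=\beta^o$, and hence $\hat\beta_{(2)}=0$.*

*(b) Asymptotic normality: with $\Sigma_{11}=\lim X_1^\tau PX_1/n$,*

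$$\sqrt n\,\Sigma_{11}(\hat\beta_{(1)}-\beta_{(1)})\xrightarrow{L}\mathcal N(0,\sigma^2\Sigma_{11}).$$

The published form of (b) also contains a vector $\omega_1$ and a matrix $\Gamma_1$, made of the values of $p'_{\lambda_1}$ and $p''_{\lambda_1}$ at the nonzero $|\beta_j|$. By (2), both vanish once $a\lambda_1<\delta_1$. The two forms are therefore the same assertion.

### 2.2 Selection of random effects

Put $\theta=(\sigma^2,\operatorname{vech}(D)^\tau)^\tau$. For $v=(v_1,\operatorname{vech}(T)^\tau)^\tau$ with $T$ symmetric, define

$$V_i(v)=v_1I+z_iTz_i^\tau=\sum_jv_jV_{ij}.$$

Then $V_i=V_i(\theta)$ is the covariance matrix of $e_i=z_ib_i+\varepsilon_i$. Let $u_i$ have columns $\operatorname{vec}(V_{ij})$, and let $W_i=V_i\otimes V_i$. The bias-corrected residual products are

$$\tilde Y_i=(y_i-x_i\beta^o)(y_i-x_i\beta^o)^\tau+\hat\sigma^2(P_iG_i+G_iP_i-G_i), \tag{4}$$

where

$$G_i=x_{i1}(X_1^\tau PX_1)^{-1}x_{i1}^\tau,\qquad \hat\sigma^2=\|P(Y-X\beta^o)\|^2/(N_1-s).$$

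In practice $X_1$ is replaced by the columns selected in the first stage. Under the conditions of Theorem 2, the two agree with probability tending to 1.

Write $\tilde y_i=\operatorname{vec}(\tilde Y_i)$ and $N_2=\sum_il_i^2$. Given a current value $\check\theta$, the second objective is

$$S_2(v;\check\theta)=\tfrac12\sum_i(\tilde y_i-u_iv)^\tau\{V_i(\check\theta)\otimes V_i(\check\theta)\}^{-1}(\tilde y_i-u_iv)+N_2\sum_{j\ge2}p_{\lambda_2}(|v_j|). \tag{5}$$

The oracle estimate $\theta^o(\check\theta)$ minimizes the quadratic part of (5) subject to $v_{(2)}=0$. Define $\delta_2$ and $b_n=p'_{\lambda_2}(\delta_2)$ from the entries of $D$, just as $\delta_1$ and $a_n$ were defined from $\beta$.

**Theorem 3** *Suppose that $b_i$ and $\varepsilon_{ij}$ have finite fourth moments, (C1)–(C5) hold, $\check\theta-\theta=O_p(n^{-1/2})$ and $\liminf_n|a\lambda_2-\delta_2|>0$. Then $S_2(\cdot\,;\check\theta)$ has a local minimizer $\hat\theta$ with $\|\hat\theta-\theta\|=O_p(n^{-1/2}+b_n)$. If $\lambda_2\to0$, every global minimizer is root-$n$ consistent.*

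**Theorem 4** *Suppose that $b_i$ and $\varepsilon_{ij}$ have finite fourth moments, (C1)–(C5) hold, $\check\theta-\theta=O_p(n^{-1/2})$, $\lambda_2\to0$ and $\sqrt n\lambda_2\to\infty$. Then $S_2(\cdot\,;\check\theta)$ has a root-$n$ consistent local minimizer, and every such minimizer $\hat\theta$ satisfies:*

*(a) Sparsity: with probability tending to 1, $\hat\theta=\theta^o(\check\theta)$, and hence $\hat\theta_{(2)}=0$.*

*(b) Asymptotic normality: with $\Sigma_{21}$ and $\Psi_1$ the blocks of $\Sigma_2$ and $\Psi$ belonging to $\theta_{(1)}$,*

$$\sqrt n\,\Sigma_{21}(\hat\theta_{(1)}-\theta_{(1)})\xrightarrow{L}\mathcal N(0,\Psi_1).$$

*The same holds if $v_1$ is also penalized in (5).*

As before, the published terms $\omega_2$ and $\Gamma_2$ vanish for large $n$. The algorithm of Wu et al. (2017) starts from $\hat\theta_{\rm lse}=(\sum_iu_i^\tau u_i)^{-1}\sum_iu_i^\tau\tilde y_i$ and updates the weights repeatedly. The next result connects it with Theorem 4.

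**Proposition 1** *Assume the conditions of Theorem 4 other than the one on $\check\theta$.*

*(a) There is a root-$n$ consistent $\hat\theta$ that is a local minimizer of $S_2(\cdot\,;\hat\theta)$. Thus Theorem 4 applies to a fixed point of the updating.*

*(b) From any root-$n$ consistent start, the iterates of $\check\theta\mapsto\theta^o(\check\theta)$ are root-$n$ consistent uniformly in the number of steps.*

*(c) If also $\sum_i\|z_i\|^8=O(n)$, then $\hat\theta_{\rm lse}$ is such a start.*

## 3 Selection of tuning parameters

Theorems 2 and 4 cover all the tuning sequences of the published theorems. As there, the sequences are nonrandom, and no claim is made about their choice by cross-validation.

The published Theorems 1 and 3 assume that $p''_\lambda$ tends to zero at the moduli of the nonzero coefficients. Eventually, then, none of these moduli lies in $(\lambda,a\lambda)$. The only such sequences that we exclude are those for which $a\lambda$ approaches the smallest modulus from below along a subsequence. For them the stated rate can fail.

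*Example 1* Take $p=q=1$, $l_i=2$, $z_i=(1,1)^\tau$, $x_i=(1,-1)^\tau/4$, $\beta=1$, normal errors, $a=3.7$ and $a\lambda_1=1-1/n$. Then $a_n=p''_{\lambda_1}(1)=0$, and up to a constant

$$S_1(v)/n=(v-\beta^o)^2/16+p_{\lambda_1}(|v|).$$

This function is strictly concave on $(\lambda_1,a\lambda_1)$, because $1/8<1/2.7$. With probability tending to $1/2$ we have $\beta^o<a\lambda_1$, and then the derivative is positive on $[a\lambda_1,\infty)$. On that event every local minimizer is at most $\lambda_1<1/3$. Hence no local minimizer is consistent.

## 4 Discussion

The equality of the SCAD and oracle estimates is known for ordinary regression (Kim et al. 2008), and the event used in Lemma 1 is essentially that of Fan et al. (2014). What we claim for the lemma is a simpler derivation. It uses only (2) and the expansion of a quadratic. It replaces the three steps of the published proof, and it removes from the oracle-based route both the optimality criterion and the separate treatment of other local minimizers. The rest of the proof of Theorem 4 concerns the unpenalized loss with estimated residuals and weights, which any route must handle.

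Our statements differ from those printed by Wu et al. (2017) as follows, apart from the point made in Sect. 3.

1. We make explicit that $m_1>0$, $\sigma^2>0$, and $\Sigma_1,\Sigma_2$ are positive definite. The published arguments use these facts tacitly.
2. The published second-stage theorems invoke (C1)–(C7), but (C6) and (C7) are never stated. We use (C1)–(C5) and root-$n$ consistent weights. The fixed point in Proposition 1(a) needs no extra design condition. For the particular start $\hat\theta_{\rm lse}$ we use the bound in Proposition 1(c).
3. The limit covariance in Theorem 4 is printed as $\sigma^2\Psi_1$. The proof below shows that it is $\Psi_1$.
4. The printed length of the first block of $\theta$ counts the zero covariances between active and inactive effects, and does not match the size of the printed $\Sigma_{21}$. We put all zero entries in $\theta_{(2)}$. By Theorem 4(a), they are all estimated as zero.

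Finally, the published theorems list pointwise conditions on $p'_\lambda$ and $p''_\lambda$, which hold automatically for SCAD when $\lambda\to0$. They do not suffice for an arbitrary penalty. For instance, $\lambda\min(t,\lambda^3)$ with $\lambda=n^{-1/3}$ satisfies them. It is constant beyond $1/n$, so the unpenalized least squares estimate is a root-$n$ consistent local minimizer, and it is not sparse. Remark 1 extends our proof to other penalties under uniform versions of the conditions.

## 5 Appendix

The conditions are as follows.

- (C1) $N_1/n\to m_1>0$ and $N_2/n\to m_2<\infty$.
- (C2) $X^\tau PX/n\to\Sigma_1$ and $n^{-1}\sum_iu_i^\tau W_i^{-1}u_i\to\Sigma_2$, both positive definite.
- (C3) $\max_{i,j}\|x_{ij}\|^2=o(\sqrt n)$, where here $x_{ij}$ runs over the rows of $x_i$.
- (C4) $\max_i\|z_i\|^2=o(\sqrt n)$.
- (C5) $n^{-1}\operatorname{Cov}(\Xi)\to\Psi$, where $\Xi=\sum_iu_i^\tau W_i^{-1}\operatorname{vec}(e_ie_i^\tau-V_i)$.

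After division by $n$ and up to an additive constant, both objectives have the form

$$F(v)=L(v)+\mu\sum_jp_\lambda(|v_j|),\qquad L(v)=\tfrac12(v-v^*)^\tau A(v-v^*)-g^\tau(v-v^*). \tag{6}$$

Here $v^*$ is the true parameter, $A$ is symmetric, and the sum may omit some coordinates with $v_j^*\neq0$. In Lemmas 1 and 2 we assume

(Q) $A\to\Sigma$ in probability with $\Sigma$ positive definite, $g=O_p(n^{-1/2})$, and $\mu\to m\in(0,\infty)$.

The minimizer $v^o$ of $L$ subject to $v_{(2)}=0$ is given by

$$A_{(11)}(v^o_{(1)}-v^*_{(1)})=g_{(1)},\qquad v^o_{(2)}=0. \tag{7}$$

**Lemma 1** *Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. With probability tending to 1, $v^o$ is the one and only local minimizer of $F$ in the cube $\mathcal C=\{v:\max_j|v_j-v_j^*|<\lambda\}$. Consequently every root-$n$ consistent local minimizer equals $v^o$ with probability tending to 1.*

*Proof* Put $r=A(v^o-v^*)-g$. By (7), $r_{(1)}=0$, and both $v^o-v^*$ and $r$ are $O_p(n^{-1/2})=o_p(\lambda)$. So, with probability tending to 1, $A$ is positive definite, $v^o\in\mathcal C$ and $\max_j|r_j|\le\mu\lambda$.

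For large $n$, every $v\in\mathcal C$ has $|v_j|>a\lambda$ where $v_j^*\ne0$, and $|v_j|<\lambda$ where $v_j^*=0$. Hence (2) gives, whenever $v^o+w\in\mathcal C$,

$$F(v^o+w)-F(v^o)=\tfrac12w^\tau Aw+\sum_{j:\,v_j^*=0}\bigl(\mu\lambda|w_j|+r_jw_j\bigr). \tag{8}$$

For $w\neq0$ the first term is positive and the second is nonnegative. Replacing $w$ by $tw$, $0\le t\le1$, multiplies them by $t^2$ and $t$. Thus $F$ strictly increases along the segment from $v^o$ to any other point of $\mathcal C$. So $v^o$ is a local minimizer, and no other point of $\mathcal C$ is one. Finally, a root-$n$ consistent estimate lies in $\mathcal C$ with probability tending to 1. □

The next lemma is needed only for Theorems 1 and 3.

**Lemma 2** *Let $\delta$ be the smallest nonzero $|v_j^*|$ among the penalized coordinates, and suppose that $\liminf_n|a\lambda-\delta|>0$. Then $F$ has a local minimizer $\hat v=v^*+O_p(n^{-1/2}+p_\lambda'(\delta))$. If $\lambda\to0$, every global minimizer is root-$n$ consistent.*

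*Proof* Choose $\epsilon,\kappa>0$ such that $|a\lambda-\delta|\ge\epsilon$ for large $n$, and $A\succeq\kappa I$ with probability tending to 1.

If $a\lambda\le\delta-\epsilon$, then $v^*$ minimizes the penalty on the ball $\|v-v^*\|\le\epsilon$. A minimizer $\hat v$ of $F$ on that ball therefore has $L(\hat v)\le L(v^*)=0$. This gives $\|\hat v-v^*\|\le2\|g\|/\kappa$, so $\hat v$ is interior with probability tending to 1.

If $a\lambda\ge\delta+\epsilon$, then $p'_\lambda(\delta)\ge\min\{\delta/a,\epsilon/(a-1)\}$, so an $O_p(1)$ bound suffices. A global minimizer has $L(\hat v)\le F(0)=L(0)=O_p(1)$, and hence is $O_p(1)$.

If $\lambda\to0$, a global minimizer has $L(\hat v)\le F(v^*)=O(\lambda^2)$. It then lies in the ball with probability tending to 1, and the first case applies. □

We use the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). For each $n$, let the $J_k$ be independent centered random vectors with $n^{-1}\sum_k\operatorname{Cov}(J_k)\to\Omega$. The theorem states that $n^{-1/2}\sum_kJ_k\xrightarrow{L}\mathcal N(0,\Omega)$ if $n^{-1}\sum_kE\|J_k\|^21\{\|J_k\|>\epsilon\sqrt n\}\to0$ for each $\epsilon>0$. This condition holds if, for some constants $c_k\ge0$,

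$$\|J_k\|\le c_kT_k,\quad \sum_kc_k^2=O(n),\quad \max_kc_k=o(\sqrt n),\quad \{T_k^2\}\text{ is uniformly integrable}. \tag{9}$$

Indeed, the Lindeberg sum is then at most $O(1)\sup_kET_k^21\{T_k>\epsilon\sqrt n/\max_jc_j\}$. Also, (C1) and (C3) give

$$\sum_i\|x_i\|^4\le N_2\max_{i,j}\|x_{ij}\|^4=o(n^2),\qquad\text{so}\qquad\max_i\|x_i\|^2=o(n). \tag{10}$$

*Proof of Theorems 1 and 2* Here $A=X^\tau PX/n$, $g=X^\tau P\varepsilon/n$ and $\mu=N_1/n$. The vector $ng$ is a sum of i.i.d. errors multiplied by the columns of $X^\tau P$. The squared norms of these columns sum to $n\operatorname{tr}A=O(n)$, and each is at most $\max_i\|x_i\|^2=o(n)$. So (9) holds, and $\sqrt ng\xrightarrow{L}\mathcal N(0,\sigma^2\Sigma_1)$. In particular (Q) holds. Theorem 2 follows from Lemma 1 and (7), and Theorem 1 from Lemma 2. □

For the random effects, write $\langle K,K'\rangle=\operatorname{tr}(K^\tau K')$, and let $C$ denote constants free of $i$ and $n$. Consider

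$$\mathcal A_i=\{Q_i\Lambda Q_i^\tau+\gamma P_i:\ \Lambda\in\mathbb R^{q\times q},\ \gamma\in\mathbb R\}.$$

This space contains every $V_i(v)$ and is closed under products, inverses and positive definite square roots. The use of such closure properties for variance components goes back to Seely (1971). Let $\Pi_i$ be the orthogonal projection onto $\mathcal A_i$. With $k_i=l_i-q$,

$$\|\Pi_iK\|^2=\|Q_i^\tau KQ_i\|^2+\{\operatorname{tr}(P_iK)\}^2/k_i. \tag{11}$$

Terms divided by $k_i$ are omitted when $k_i=0$. Put

$$\xi_i=V_i^{-1/2}e_i,\qquad \eta_i=\Pi_i(\xi_i\xi_i^\tau-I),\qquad Z_i=V_i^{-1/2}\tilde Y_iV_i^{-1/2}-I.$$

The $\xi_i$ are independent with mean zero and identity covariance, so the $\eta_i$ are independent and centered.

**Lemma 3** *Suppose that $b_i$ and $\varepsilon_{ij}$ have finite fourth moments and (C1)–(C3) hold. Then:*

*(i) The variables $\|\eta_i\|^2$ are uniformly integrable over $i$ and $n$.*

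*(ii) $\max_iE\|\Pi_iZ_i\|=O(1)$.*

*(iii) For nonrandom symmetric $K_i\in\mathcal A_i$ with $\sum_i\|K_i\|^2=O(n)$,*

$$\sum_i\langle K_i,Z_i\rangle=\sum_i\langle K_i,\eta_i\rangle+o_p(\sqrt n)=O_p(\sqrt n).$$

*Proof* (i) We use a standard truncation fact. If the $\zeta_j$ are i.i.d. and centered, and $E\zeta_1^k<\infty$ with $k=2$ or $4$, then the variables $|\sum_jc_j\zeta_j|^k$, for finite sums with $\sum_jc_j^2\le1$, are uniformly integrable. To see this, truncate and recenter to write $\zeta_j=\zeta_j'+\zeta_j''$, with both parts centered, $|\zeta_j'|\le B$, and $E|\zeta_j''|^k$ as small as desired. Hoeffding's inequality gives $\Pr(|\sum_jc_j\zeta_j'|>t)\le2e^{-t^2/(2B^2)}$. Expanding the power gives $E|\sum_jc_j\zeta_j''|^k\le3E|\zeta_1''|^k$. These two bounds prove the fact.

By (11) and $P_i\xi_i=P_i\varepsilon_i/\sigma$,

$$\|\eta_i\|^2=\|Q_i^\tau\xi_i\xi_i^\tau Q_i-I_q\|^2+\frac1{\sigma^4k_i}\Bigl\{\sum_j(\varepsilon_{ij}^2-\sigma^2)-\|Q_i^\tau\varepsilon_i\|^2+q\sigma^2\Bigr\}^2 .$$

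Since $l_i\le(q+1)k_i$ when $k_i\ge1$, this is at most

$$C\Bigl[1+\|Q_i^\tau\xi_i\|^4+\|Q_i^\tau\varepsilon_i\|^4+l_i^{-1}\Bigl\{\sum_j(\varepsilon_{ij}^2-\sigma^2)\Bigr\}^2\Bigr].$$

The truncation fact covers the last two terms. Each coordinate of $Q_i^\tau\xi_i$ has the form $\alpha^\tau b_i+c^\tau\varepsilon_i$ with $\alpha^\tau D\alpha+\sigma^2\|c\|^2=1$. Almost surely $b_i$ lies in the range of $D$, so $|\alpha^\tau b_i|\le C\|b_i\|$. The fact also covers $|c^\tau\varepsilon_i|^4$, which proves (i).

(ii) Put $f_i=V_i^{-1/2}x_i(\beta^o-\beta)$. By (4),

$$Z_i=(\xi_i\xi_i^\tau-I)-f_i\xi_i^\tau-\xi_if_i^\tau+R_i, \tag{12}$$

where $R_i=f_if_i^\tau+\hat\sigma^2V_i^{-1/2}(P_iG_i+G_iP_i-G_i)V_i^{-1/2}$. We have $V_i\succeq\sigma^2I$ and $E\hat\sigma^2=\sigma^2$. Condition (C2) gives $E\|\beta^o-\beta\|^2\le C/n$ and $\|G_i\|\le C\|x_i\|^2/n$ for large $n$. Therefore

$$E\|f_i\|^2+E\|R_i\|\le C\|x_i\|^2/n,$$

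which tends to zero uniformly in $i$ by (10). By (11),

$$\|\Pi_i(f_i\xi_i^\tau)\|^2=\|\Pi_i(\xi_if_i^\tau)\|^2\le\|f_i\|^2\bigl(\|Q_i^\tau\xi_i\|^2+\|P_i\xi_i\|^2/k_i\bigr).$$

The last factor has mean at most $q+1$. Now (ii) follows from (12), part (i) and the Cauchy–Schwarz inequality.

(iii) Insert (12). The first term contributes $\sum_i\langle K_i,\eta_i\rangle$, which has mean zero and variance $O(n)$ by (i). The next two contribute

$$-2(\beta^o-\beta)^\tau\sum_ix_i^\tau V_i^{-1/2}K_i\xi_i.$$

The sum has second moment at most $C\max_i\|x_i\|^2\sum_i\|K_i\|^2=o(n^2)$, so this contribution is $o_p(\sqrt n)$. The contribution of the $R_i$ has expected modulus at most

$$\frac Cn\Bigl(\sum_i\|K_i\|^2\Bigr)^{1/2}\Bigl(\sum_i\|x_i\|^4\Bigr)^{1/2}=o(\sqrt n).\qquad\square$$

*Proof of Theorems 3 and 4* Write $S_2/n$ in the form (6), with $\mu=N_2/n\to m_2\ge1$. We show that for each fixed $M$, uniformly over $\|\check\theta-\theta\|\le M/\sqrt n$,

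$$A=\Sigma_2+o(1),\qquad ng=\Xi+o_p(\sqrt n). \tag{13}$$

Put $H_{ij}=V_i^{-1/2}V_{ij}V_i^{-1/2}\in\mathcal A_i$ and $h_i^2=\sum_j\|H_{ij}\|^2=\operatorname{tr}(u_i^\tau W_i^{-1}u_i)$. Then $\sum_ih_i^2=O(n)$ by (C2). Since $h_i\le C(\sqrt{l_i}+\|z_i\|^2)$, (C1) and (C4) give $h=\max_ih_i=o(\sqrt n)$. Moreover $\Xi_j=\sum_i\langle H_{ij},\eta_i\rangle$.

Let $\Delta_i=\sum_k(\check\theta_k-\theta_k)H_{ik}$, so that $\|\Delta_i\|\le Mh_i/\sqrt n\to0$ uniformly. For large $n$ the matrix $V_i(\check\theta)=V_i^{1/2}(I+\Delta_i)V_i^{1/2}$ is thus invertible. With $B_i=(I+\Delta_i)^{-1}$,

$$nA_{jk}=\sum_i\langle B_iH_{ij}B_i,H_{ik}\rangle,\qquad ng_j=\sum_i\langle B_iH_{ij}B_i,Z_i\rangle .$$

From $B_i=I-\Delta_i+\Delta_i^2B_i$ we obtain

$$B_iH_{ij}B_i=H_{ij}-\sum_k(\check\theta_k-\theta_k)(H_{ik}H_{ij}+H_{ij}H_{ik})+\rho_{ij}, \tag{14}$$

where $\rho_{ij}\in\mathcal A_i$ and $\|\rho_{ij}\|\le CM^2h_i^3/n$. The last two terms of (14) change $A$ by $O(n^{-3/2}\sum_ih_i^3)=O(h/\sqrt n)$. With (C2), this proves the first half of (13). The three terms contribute to $ng_j$ as follows.

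- The first gives $\Xi_j+o_p(\sqrt n)$, by Lemma 3(iii) with $K_i=H_{ij}$.
- The second gives $O_p(h)$, by Lemma 3(iii) with $K_i=(H_{ik}H_{ij}+H_{ij}H_{ik})/h$, whose norm is at most $2h_i$.
- The third is bounded by $CM^2n^{-1}\sum_ih_i^3\|\Pi_iZ_i\|=O_p(h)$, by Lemma 3(ii).

These bounds depend on $\check\theta$ only through $M$, so (13) follows. By uniformity, it also holds in probability for any random $\check\theta=\theta+O_p(n^{-1/2})$.

The $i$th summand of $\Xi$ has norm at most $h_i\|\eta_i\|$. Lemma 3(i), (9) and (C5) therefore give $\Xi/\sqrt n\xrightarrow{L}\mathcal N(0,\Psi)$. Hence $\sqrt ng$ has the same limit and (Q) holds. Theorem 4 follows from Lemma 1 and (7), and Theorem 3 from Lemma 2. □

*Proof of Proposition 1* By (7) and (13), uniformly on the ball $\|\check\theta-\theta\|\le M/\sqrt n$,

$$\sqrt n\{\theta^o_{(1)}(\check\theta)-\theta_{(1)}\}=\Sigma_{21}^{-1}\Xi_{(1)}/\sqrt n+o_p(1).$$

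The leading term is $O_p(1)$ and involves neither $M$ nor $\check\theta$. Fix $\epsilon>0$. For every large $M$, and then all large $n$, the continuous map $\theta^o(\cdot)$ sends the ball into itself with probability at least $1-\epsilon$. This proves (b).

By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. A fixed point $\hat\theta$ nearest to $\theta$ is therefore root-$n$ consistent. Theorem 4 with $\check\theta=\hat\theta$ shows that $\hat\theta=\theta^o(\hat\theta)$ is a local minimizer of $S_2(\cdot\,;\hat\theta)$. This proves (a).

For (c), the $j$th coordinate of $\sum_iu_i^\tau(\tilde y_i-u_i\theta)$ is $\sum_i\langle K_i,Z_i\rangle$ with $K_i=V_i^{1/2}V_{ij}V_i^{1/2}$. Since $\|K_i\|^2\le C(l_i+\|z_i\|^8)$, it is $O_p(\sqrt n)$ by Lemma 3(iii). Also $\sum_iu_i^\tau u_i\succeq\sigma^4\sum_iu_i^\tau W_i^{-1}u_i$, so $(\sum_iu_i^\tau u_i)^{-1}=O(1/n)$. □

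*Remark 1 (other penalties)* Keep (Q), $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Let $p_\lambda$ be continuous, with $p_\lambda(0)=0$ and $p_\lambda'\ge c\lambda$ on $(0,c\lambda)$ for a fixed $c\in(0,1]$. At each nonzero penalized $|v_j^*|$, suppose that $p'_\lambda=O(n^{-1/2})$, and that $p_\lambda''$ is continuous and uniformly $o(1)$ within distance $\lambda$. Let $\omega$ collect the values $p'_\lambda(|v_j^*|)\operatorname{sgn}(v_j^*)$ over the nonzero coordinates, with 0 for unpenalized ones.

Shrink $\mathcal C$ by the factor $c$, and move the penalties on the nonzero coordinates into $L$. The new $L$ has Hessian $\Sigma+o_p(1)$ uniformly on the closed cube, and $\nabla L(v^*)=O_p(n^{-1/2})$. Its minimizer $v^o$ there subject to $v_{(2)}=0$ has $L(v^o)\le L(v^*)$. So $v^o$ is root-$n$ consistent and, with probability tending to 1, interior. Then $r=\nabla L(v^o)$ is $O_p(n^{-1/2})$, and $r_{(1)}=0$ gives

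$$\Sigma_{(11)}(v^o_{(1)}-v^*_{(1)})+m\omega=g_{(1)}+o_p(n^{-1/2}).$$

In (8), the quadratic term becomes $L(v^o+w)-L(v^o)-r^\tau w$, which strictly increases along rays by strict convexity. The summands become $\mu p_\lambda(|w_j|)+r_jw_j$, which are nondecreasing along rays once $|r_j|\le c\mu\lambda$. Thus Lemma 1 persists. So do the sparsity and the normal limits in Theorems 2 and 4, with $\sqrt n\,m\omega$ added to the left side of (b), where $m=m_1$ or $m_2$.
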